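# Hash-Based Records of Propagation Paths: The Cost of Dropping the Recognition Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain that pays the relays of a transaction must record them in a form that later relays cannot alter. Earlier proposals store one signature per hop. Ersoy, Ren, Erkin and Lagendijk store one signature per path, using a recognition phase that runs from the round leader to the client. We ask whether this saving is possible when messages travel only towards the leader. We consider schemes built from a random oracle alone, with deterministic validation, $k$ hops, security $2^\lambda$, and at most $q$ oracle calls per honest run, where $k\le q\le 2^{c\lambda}$ for a small constant $c$. Every such scheme needs $\Omega(k\lambda/\log q)$ calls to validate a path. Its record needs $\Omega(k\lambda^2/\log q)$ bits if the validator is non-adaptive. The same holds if the validator follows hash chains freely and otherwise chooses its queries using a number of hash output bits at most proportional to the record length. For $q\ge(k\lambda)^3$, both bounds are tight when the client's one-time public key is not counted, and a recognition phase lowers both costs by a factor $\Omega(\min\{k,\lambda/\log q\})$. The storage question for arbitrary adaptive validators remains open.

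## I. Introduction

This paper studies two costs of rewarding transaction propagation: the space that a propagation path takes on the ledger, and the work needed to validate it. Every validating node pays both for every transaction. They arise under any fee sharing function that pays all relays, because a relay that can rewrite the path can take the share of a predecessor.

Babaioff et al. [1] and Abraham et al. [2] protect the path with a chain of signatures. Ersoy et al. [3] replace the chain with a single signature, for consensus protocols in which the leader is known before the block is built. In their *recognition phase*, the leader's credential travels to the client and collects a running hash of the relays' keys. The client then signs that hash.

It is not evident that this backward pass is needed. With pairings, a signature chain can be aggregated as it moves forward [4]. With a hash function, a relay may still re-encode everything it received, and one secret may serve many hops. A lower bound for one signature therefore cannot simply be multiplied by the number of hops.

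We make three contributions in the random oracle model. Let $\ell$ be the length of the record and $v$ the number of validation calls. For forward-only schemes with deterministic validation and $k\le q\le 2^{c\lambda}$, the first two are

$$
v\ \ge\ \frac{c\,k\lambda}{\log q},
\qquad\qquad
\ell+b\ \ge\ \frac{c\,k\lambda^2}{\log q}.
$$

The first bound allows arbitrary adaptivity. In the second, $b$ is the validator's *feedback*: the number of bits of hash output on which its choice of queries depends, with hash chains free of charge. Non-adaptive validators have $b=0$, and chains of Winternitz signatures have $b=O(\ell)$. Neither bound restricts the length of hash inputs, of forwarded messages, or of the client's key.

Third, for $q\ge(k\lambda)^3$ we match both bounds with one scheme, which uses a long one-time client key. With the same signatures, the mechanism of [3] has $\ell=O(k\lambda+\lambda^2/\log q)$ and $v=O(k+\lambda/\log q)$. Within the scope of the bounds, its saving thus cannot be obtained by forward messages alone.

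Section II reviews earlier work and Section III fixes the model. Section IV proves the lower bounds, and Section V gives the constructions.

## II. Related Work

A path record that can be extended but not edited is essentially an *append-only signature*, introduced by Kiltz et al. [5]. They give constructions and prove an equivalence with hierarchical identity-based signatures. We know of no earlier random oracle lower bound for this primitive that grows like $k$ times the cost of a hash-based signature.

The closest work is by Barak and Mahmoody [6]. They show that a one-time signature scheme with a large message space and $q$ oracle calls has security at most $2^{(1+o(1))q}$. They also study a tradeoff for the verifier's calls. Viewing a path as one long message, their theorem gives $q=\Omega(\lambda)$, with no factor $k$. Gennaro et al. [7] earlier bounded the calls needed by signatures built from one-way permutations.

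Christ et al. [8] bound the verifier's calls for vector commitments and accumulators, in terms of the oracle's input length. Haitner et al. [9] bound the length of succinct arguments under several assumptions, including a non-adaptive verifier. Neither concerns a record built by successive, mutually distrustful parties.

Our forger follows the outline of [6]: learn the likely oracle queries, as in [10], sample a fictitious past, and continue from it. Selecting one coordinate by the chain rule is familiar from parallel repetition [11], and our coupling is the copy construction of [12]. The new part is a short description of the validator's queries, to which we apply the chain rule in both directions along the path.

## III. Path Model and Notations

**Oracle.** All parties can query a uniformly random function $H:\mathcal X\to\{0,1\}^n$, where $\mathcal X$ is finite and $n\ge\lambda$. We call the elements of $\mathcal X$ *addresses*. Only queries are counted, and other computation is free.

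**Participants.** A *forward-only scheme* for $k$ hops consists of the following oracle algorithms, which use independent finite random tapes.

- In step $0$, the client outputs a public key $pk$ and a message $s_0$.
- In step $i\in\{1,\dots,k\}$, a relay receives $s_{i-1}$. It outputs a label $m_i$, which names the payee, and a message $s_i$. Each message contains $pk$ and all labels so far.
- The leader turns $s_k$ into an $\ell$-bit *record* containing $m_1,\dots,m_k$.
- A deterministic validator reads $pk$ and the record, makes at most $v$ queries, and accepts or rejects.

An honest run, including validation, always makes at most $q$ queries.

**Requirements.** The scheme is *$\lambda$-secure* if the following hold. Probabilities include the choice of $H$.

1. *Correctness:* an honest record is accepted with probability at least $0.99$.
2. *Fresh labels:* for each $i$, two independent executions of step $i$ on the same honest $s_{i-1}$ give equal labels with probability at most $2^{-\lambda}$.
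3. *Integrity:* for each $i\ge1$, an adversary given one honest $s_i$ and $2^\lambda$ queries succeeds with probability at most $2^{-\lambda}$. Success means producing an accepted record whose first $i$ labels differ from $m_1,\dots,m_i$.

**Cascades and feedback.** A scheme may fix a function $\mathrm{out}:\mathcal X\to\{0,1\}^n$ and a deterministic procedure with the following behaviour. Given an address $z$, the *head*, it queries $z$ and then at most $q-1$ further addresses. Each further address $x$ has $\mathrm{out}(x)$ equal to an answer that the procedure has already received. We call this sequence of queries the *cascade* of $z$. A hash chain is a cascade, and so is a tree expanded from one value. By default, a cascade consists of its head alone.

The validator organizes its queries into nonempty initial segments of cascades. Its *feedback* is the least $b$ such that, for every $pk$ and record, the list of heads takes at most $2^b$ values as $H$ varies.

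A non-adaptive validator has $b=0$. For Winternitz signatures and Merkle trees [13], the heads are determined by the record, the message digests, the chain ends and the computed tree nodes. The record spends one hash value per chain and per tree level, so $b=O(\ell)$.

We use the following notation. Logarithms are binary.

- $W_i$: the coins and query–answer pairs of steps $0,\dots,i$. We put $\mathcal F_i=(H,W_i)$.
- $P_i$: the addresses queried in step $i$. We put $O_i=P_0\cup\dots\cup P_i$.
- *Continuation from $s_j$*: an execution of steps $j+1,\dots,k$, the leader and the validator.
- $V$: the list of heads in the validation of the honest record.
- $\mathrm{Ent}$, $I$, $\mathrm{KL}$: entropy, mutual information and relative entropy.

We also use two standard facts. A random word from a prefix-free set over $a$ symbols has entropy at most $\log a$ times its expected length. For distributions $\mathsf P,\mathsf Q$ and an event $A$, data processing gives

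$$
\mathsf P(A)\log\frac1{\mathsf Q(A)}\ \le\ \mathrm{KL}(\mathsf P\|\mathsf Q)+1. \tag{1}
$$

## IV. Lower Bounds

**Theorem 1.** *Let $c=10^{-6}$ and $\max\{k,2\}\le q\le2^{c\lambda}$. Every $\lambda$-secure forward-only scheme for $k$ hops satisfies*

$$
v\ge \frac{c\,k\lambda}{\log q}
\qquad\text{and}\qquad
\ell+b\ge\frac{c\,k\lambda^2}{\log q}.
$$

Section IV-A extracts a sequence of *seeds* from $V$ and shows that a cheap scheme has few of them. Section IV-B then finds a hop with two properties: it has little influence on the seeds, and the seeds say little about the information lost at it. Sections IV-C to IV-E replace the label of that hop.

The hypothesis gives $\lambda\ge10^6\log q\ge10^6$, which we use in numerical estimates without further comment. Put

$$
\varepsilon_0=2^{-\lambda/8},\qquad
\varepsilon_1=2^{-3\lambda/8},\qquad
\varepsilon_2=2^{-3\lambda/4},\qquad
\delta=\frac1{200q^2}.
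$$

### A. Seeds

From an honest run we build a word $Z$ over $\mathcal X\cup\{\#\}$, in $k$ phases. Suppose the word built so far is $\tau$ and contains $i-1$ symbols $\#$. Define

$$
\begin{aligned}
\Lambda(\tau)&=\{x:\Pr[x\in V\mid pk,\tau]\ge\varepsilon_0\},\\
U(\tau)&=O_{i-1}\cup\{x:\Pr[x\in P_i\mid\mathcal F_{i-1},\tau]\ge\delta\}.
\end{aligned}
$$

Conditioning on $\tau$ means that $\tau$ is a prefix of $Z$. Thus $\Lambda(\tau)$ holds the heads that are already predictable. The set $U(\tau)$ holds the earlier queries and the likely queries of step $i$.

If some head in $V$ lies in $U(\tau)\setminus\Lambda(\tau)$, append the first such head and call it a *seed*. Otherwise append $\#$, which ends phase $i$. Stop after phase $k$. The rule is well defined by induction on the length of $\tau$. It is used only in the analysis.

Let $R$ be the number of seeds, and let $Z_i$ be the prefix of $Z$ preceding the $i$-th $\#$. By construction,

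$$
V\cap U(Z_i)\subseteq\Lambda(Z_i). \tag{2}
$$

Since $V$ and $P_i$ have at most $q$ elements, $|\Lambda(\tau)|\le q/\varepsilon_0$ and $|U(\tau)|\le q+q/\delta\le201q^3$.

We encode $Z$ in two ways, keeping the symbols $\#$ in both.

- The word $\Pi$ replaces each seed by its position in $V$. Then $V$ and $\Pi$ determine $Z$.
- The word $\Gamma$ replaces each seed by its rank in the current set $U(\tau)$, under a fixed order on $\mathcal X$. Then $\mathcal F_{i-1}$ and $\Gamma$ determine $Z_i$.

Both words have length $R+k$, end at the $k$-th $\#$, and use at most $201q^3+1\le q^{11}$ symbols. Hence

$$
\mathrm{Ent}(\Pi),\ \mathrm{Ent}(\Gamma)\ \le\ D,
\qquad\text{where } D=11(\mathbb ER+k)\log q. \tag{3}
$$

**Lemma 2 (Seed Lemma).** *We have $R\le v$ and $(\lambda/8)\,\mathbb ER\le\ell+b+D$.*

*Proof.* A seed occurring in $\tau$ belongs to $V$ with conditional probability one, so it lies in $\Lambda(\tau)$. The seeds are therefore distinct heads, and $R\le v$.

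If a seed $x$ follows $\tau$, then $x\notin\Lambda(\tau)$. Given $pk$ and $\tau$, the probability that the next symbol is $x$ is at most $\Pr[x\in V\mid pk,\tau]<\varepsilon_0$. Expanding $-\log\Pr[Z\mid pk]$ symbol by symbol gives $\mathrm{Ent}(Z\mid pk)\ge(\lambda/8)\,\mathbb ER$. On the other hand,

$$
\mathrm{Ent}(Z\mid pk)\le\mathrm{Ent}(V\mid pk)+\mathrm{Ent}(\Pi)\le\ell+b+D. \qquad\blacksquare
$$

### B. Choosing a Hop

For each $j<k$, run $100q$ *auxiliary* continuations from $s_j$, with the same oracle and independent coins. Let $G_j$, for $0\le j\le k$, consist of:

- the message $s_j$;
- the coins and query–answer pairs of the actual continuation from $s_j$;
- the same data for all auxiliary continuations from $s_j,\dots,s_{k-1}$.

Then $G_{j-1}$ determines $G_j$, and $G_k$ determines $pk$ and $V$. A holder of $s_j$ can generate $G_j$ with at most $101q^3$ queries. Define

$$
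\alpha_i=I(Z_i;\mathcal F_i\mid\mathcal F_{i-1}),
\qquad
\beta_i=I(Z;G_{i-1}\mid G_i).
$$

**Lemma 3 (Two-Way Lemma).** *We have $\sum_{i=1}^k\alpha_i\le D$ and $\sum_{i=1}^k\beta_i\le D$.*

*Proof.* Since $\mathcal F_{i-1}$ and $\Gamma$ determine $Z_i$, the forward chain rule gives

$$
\sum_i\alpha_i\le\sum_iI(\Gamma;\mathcal F_i\mid\mathcal F_{i-1})\le\mathrm{Ent}(\Gamma).
$$

Since $G_k$ and $\Pi$ determine $Z$, the backward chain rule gives

$$
\sum_i\beta_i=I(Z;G_0\mid G_k)\le\mathrm{Ent}(Z\mid G_k)\le\mathrm{Ent}(\Pi).
$$

Now apply (3). ∎

Suppose, for a contradiction, that

$$
D\le k\lambda/1000. \tag{4}
$$

By Lemma 3, we can fix a hop $i$ with $\alpha_i+\beta_i\le\lambda/500$.

### C. Hidden Queries

The following deterministic *learner* receives $s_i$ and keeps a table $E$ of query–answer pairs, initially empty. While some address $x$ outside the table has $\Pr[x\in O_i\mid s_i,E]>\varepsilon_2$, it queries the first such address.

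From now on, $E$ denotes the final table and also its set of addresses. Call $N=O_i\setminus E$ the *hidden set*. Both $E$ and $N$ are functions of $\mathcal F_i$. The stopping rule gives

$$
\Pr[x\in N\mid s_i,E]\le\varepsilon_2\quad\text{for every }x. \tag{5}
$$

**Lemma 4 (Learning Lemma).**

1. *With probability at least $0.99$, $|E|\le100q/\varepsilon_2$.*
2. *Given $(s_i,E)$, the pair $(W_i,H)$ can be sampled as follows. Draw $W_i$ from its conditional law. Independently draw a uniform oracle $H_0$ agreeing with $E$. Overwrite $H_0$ with the pairs in $W_i$.*
3. *For any algorithm given $s_i$ and fresh coins, its first $t$ queries meet $N$ with probability at most $t\varepsilon_2$.*

*Proof.* Each query of the learner lies in $O_i$ with conditional probability above $\varepsilon_2$, and the queries are distinct. Hence $\varepsilon_2\,\mathbb E|E|\le q$, and Markov's inequality gives part 1.

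The pair $(W_i,E)$ is the transcript of an oracle algorithm. Given this transcript, $H$ is uniform outside $O_i\cup E$. This proves part 2.

For part 3, run the algorithm with $H_0$. Given $(s_i,E)$, its queries are independent of $W_i$, so (5) bounds the probability by $t\varepsilon_2$. The oracles $H$ and $H_0$ differ only on $N$, so the two runs coincide up to and including the first query in $N$. ∎

Let $L$ consist of $P_i$ and all addresses queried by the auxiliary continuations from $s_{i-1}$. This set is a function of $G_{i-1}$, and $|L|\le101q^2$.

**Lemma 5 (Exposure Lemma).** *With probability at least $0.98$, no cascade with its head in $\Lambda(Z_i)\cap L$ meets $N$.*

*Proof.* Define

$$
M=\{x:\Pr[x\in L\mid G_i]\ge\varepsilon_1\},
\qquad\text{so that } |M|\le101q^2/\varepsilon_1.
$$

Compare the true law of $(Z,G_{i-1})$ with the law in which they are conditionally independent given $G_i$. The relative entropy is $\beta_i$. The set $\Lambda(Z_i)$ is determined by $Z$ and $pk$, and $G_i$ determines $pk$. Under the second law, the event $\Lambda(Z_i)\cap L\not\subseteq M$ therefore has probability at most

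$$
(q/\varepsilon_0)\,\varepsilon_1=q\,2^{-\lambda/4}.
$$

By (1), its true probability is at most

$$
\frac{\lambda/500+1}{\lambda/4-\log q}\le0.01.
$$

Next, a holder of $s_i$ can generate $G_i$, compute $M$, and follow the cascade of every element of $M$. This takes at most $202q^3/\varepsilon_1$ queries. By Lemma 4(3), these queries meet $N$ with probability at most $202q^32^{-3\lambda/8}\le0.01$. Outside the two exceptional events, the claim holds. ∎

### D. A Rival Continuation

Let $K'$ be a further continuation from $s_{i-1}$, with list of heads $V'$ and $i$-th label $m_i'$. Write $\mathsf Q$ for the law of $(\mathcal F_i,K')$ when $K'$ uses fresh coins. Call this pair *good* if all of the following hold:

- $|E|\le100q/\varepsilon_2$;
- the record of $K'$ is accepted;
- $m_i'\ne m_i$;
- the validation in $K'$ makes no query in $N$.

**Lemma 6 (Rival Lemma).** *Under $\mathsf Q$, the pair is good with probability at least $2^{-\lambda/50}$.*

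*Proof.* We first use another law $\mathsf P$. Draw the honest run and its auxiliary continuations. Then draw $K'$ from the conditional law of the actual continuation from $s_{i-1}$ given $(\mathcal F_{i-1},Z_i)$, independently of everything else.

Under $\mathsf P$, the pair $(\mathcal F_{i-1},K')$ is distributed as an honest run, and that run has the same $Z_i$. Hence (2) holds for $V'$:

$$
V'\cap U(Z_i)\subseteq\Lambda(Z_i). \tag{6}
$$

On the variables $(\mathcal F_i,K')$, data processing gives

$$
\mathrm{KL}(\mathsf P\|\mathsf Q)=I_{\mathsf P}(\mathcal F_i;K'\mid\mathcal F_{i-1})\le\alpha_i. \tag{7}
$$

We claim that, with $\mathsf P$-probability at least $0.98$,

$$
V'\cap O_i\subseteq\Lambda(Z_i)\cap L. \tag{8}
$$

*Heads in $O_{i-1}$.* These lie in $U(Z_i)$, so (6) puts them in $\Lambda(Z_i)$. Given $\mathcal F_{i-1}$, the continuation $K'$ and the auxiliary continuations from $s_{i-1}$ are independent and identically distributed. Fix $x\in O_{i-1}$, and let $p$ be its conditional probability of being a head. It belongs to $V'\setminus L$ with probability at most

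$$
p(1-p)^{100q}\le\frac1{100q}.
$$

Summing over $O_{i-1}$ gives a failure probability of at most $0.01$.

*Heads in $P_i$.* These lie in $L$ by definition. By (6), it suffices to show that they lie in $U(Z_i)$. Condition on $\mathcal F_{i-1}$. For a word $\tau$ with exactly $i-1$ symbols $\#$, let $a(\tau)$ be the probability that $\tau$ is a prefix of $Z$. For every $x\notin U(\tau)$,

$$
\Pr[x\in P_i,\ Z_i=\tau]\le\delta\,a(\tau).
$$

Given $Z_i=\tau$, the list $V'$ is independent of $P_i$ and has at most $q$ elements. Therefore

$$
\mathsf P[V'\cap P_i\not\subseteq U(Z_i)]
\le q\delta\sum_\tau a(\tau)
\le q\delta(q+1)\le0.01.
$$

The second inequality holds because $Z$ has at most $R+1\le q+1$ prefixes with exactly $i-1$ symbols $\#$. This proves the claim.

Let $A$ be the event that $|E|\le100q/\varepsilon_2$, that $K'$ is accepted, and that no cascade with its head in $V'\cap O_i$ meets $N$. It depends only on $(\mathcal F_i,K')$. Lemma 4(1), correctness, (8) and Lemma 5 give $\mathsf P(A)\ge0.94$. By (1) and (7),

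$$
\mathsf Q(A)\ge2^{-2(\alpha_i+1)}\ge2^{-\lambda/100}.
$$

Under $\mathsf Q$, we discard two more events. The first is $m_i'=m_i$, which has probability at most $2^{-\lambda}$. The second is that $K'$ queries some $z\notin O_i$ with $H(z)\in\mathrm{out}(O_i)$. Given $W_i$, the oracle is uniform outside $O_i$, so this has probability at most $q^22^{-n}$.

Outside the second event, a segment whose head is outside $O_i$ never enters $O_i$. Indeed, its first address $x\in O_i$ would have $\mathrm{out}(x)=H(z)$ for an earlier query $z\notin O_i$. On $A$, the remaining segments avoid $N$. The pair is thus good with probability at least

$$
2^{-\lambda/100}-(1+q^2)2^{-\lambda}\ge2^{-\lambda/50}. \qquad\blacksquare
$$

### E. The Forgery

On input $s_i$, the adversary proceeds as follows.

1. Run the learner, aborting if it needs more than $100q/\varepsilon_2$ queries.
2. Sample $W$ from the law of $W_i$ given $(s_i,E)$.
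3. Starting from the message $s_{i-1}$ determined by $W$, execute steps $i,\dots,k$ and the leader with fresh coins. Answer a query from $W$ if it appears there, and from the real oracle otherwise.
4. Output the resulting record.

This takes at most $100q/\varepsilon_2+q\le2^\lambda$ queries.

To analyze the attack, condition on $(s_i,E)$. Draw $W$ and $W^\circ$ independently from the conditional law of $W_i$, and independently draw a uniform $H_0$ agreeing with $E$. Let $H_W$ and $H_{W^\circ}$ be the oracles obtained by overwriting $H_0$ with the respective pairs. Let $N$ and $N^\circ$ be the respective hidden sets. By Lemma 4(2), we may take $(W^\circ,H_{W^\circ})$ as the real execution and $W$ as the adversary's sample.

Let $K'$ be the continuation from the $s_{i-1}$ of $W$, run with $H_W$ and the adversary's coins. After averaging over $(s_i,E)$, the pair $((H_W,W),K')$ has law $\mathsf Q$. Given $(s_i,E)$, it is independent of $W^\circ$. By (5) and Lemma 6, the pair is good and all queries of $K'$ avoid $N^\circ$ with probability at least

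$$
(1-q\varepsilon_2)\,2^{-\lambda/50}>2^{-\lambda}.
$$

On this event the adversary outputs the record of $K'$, because its simulated oracle differs from $H_W$ only on $N^\circ$. The validation in $K'$ avoids $N\cup N^\circ$, and $H_W$ agrees with the real oracle outside that set. The real validator therefore accepts. Both $W$ and $W^\circ$ produce $s_i$, so they have the same labels, and the record changes the real $m_i$. This contradicts integrity.

Hence (4) is false, and

$$
\mathbb ER>\frac{k\lambda}{11000\log q}-k\ge\frac{k\lambda}{20000\log q}.
$$

By Lemma 2, $v\ge\mathbb ER$, which proves the first bound. Also $\mathbb ER\ge k$, so $D\le22\,\mathbb ER\log q\le(\lambda/40)\,\mathbb ER$. Lemma 2 now gives

$$
\ell+b\ge\frac{\lambda}{10}\,\mathbb ER\ge\frac{k\lambda^2}{200000\log q}.
$$

This completes the proof of Theorem 1. ∎

### F. Discussion

**Interaction between neighbors.** In the signature chains of [1], [2], a sender signs the receiver's key. Such protocols fit the model when two consecutive hops are merged into one step. The label is the fresh key of the first node, and the outgoing message is everything the second node holds. This halves $k$.

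**Scope.** The theorem concerns records that name every payee and schemes that use only black-box hashing. It does not cover algebraic aggregation, or succinct proofs about the code of a concrete hash function. The constants are not optimized and say nothing about a concrete choice such as $\lambda=128$.

## V. Matching Constructions

Both constructions use the known subset variant of Lamport's one-time signature [14], [15]. The second is the path identifier of [3].

**Theorem 7.** *Let $(k\lambda)^3\le q\le2^{c\lambda}$ and $n=4\lambda$. With a one-time client key that is not counted in the record, and at most $q$ queries per honest run:*

1. *There is a $\lambda$-secure forward-only scheme with $b=0$, $\ell=O(k\lambda^2/\log q)$ and $v=O(k\lambda/\log q)$.*
2. *With a recognition phase, the same three requirements can be met with $b=0$, $\ell=O(k\lambda+\lambda^2/\log q)$ and $v=O(k+\lambda/\log q)$.*

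*Proof.* Put $t=\lfloor q/(4k)\rfloor$ and $r=\lceil2n/\log t\rceil$. Then $t\ge\max\{n^2,q^{2/3}\}$, so $r\le\sqrt t$ and $r=O(\lambda/\log q)$. Moreover,

$$
\binom tr\ge(t/r)^r\ge t^{r/2}\ge2^n.
$$

Fix an injection from $n$-bit strings to $r$-subsets of $\{1,\dots,t\}$. One-time key number $j\ge1$ has uniform secrets $x_{j,1},\dots,x_{j,t}\in\{0,1\}^n$ and public values $H(j,a,x_{j,a})$. A signature reveals the secrets indexed by the message's subset. Checking it takes $r$ non-adaptive queries.

A signature on a different message needs a preimage of an unrevealed public value. The adversary and the validator together make at most $2^{\lambda+1}$ queries. Until such a preimage is found, each unrevealed secret is uniform among at least $2^{n-1}$ candidates. Each query therefore finds a preimage with probability at most $2^{1-n}+2^{-n}$. The forging probability is at most $2^{\lambda+3-n}$.

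In both schemes, labels are uniform $n$-bit strings.

*Part 1.* The client generates $k$ keys and passes on their secrets. Relay $i$ signs $m_i$ with key $i$. It forwards all labels and signatures so far, together with the secrets of keys $i+1,\dots,k$. The record has $kn(1+r)$ bits, validation takes $kr$ queries, and an honest run takes $k(t+r)\le q$ queries. Changing any of the first $i$ labels from $s_i$ requires a forged one-time signature.

*Part 2.* The leader supplies an identifier $y_{k+1}\in\{0,1\}^n$. During recognition, relay $i$ computes $y_i=H(0,y_{i+1},m_i)$, for $i=k,\dots,1$. The client signs $y_1$ with one key. The record holds the labels, the identifiers and this signature, in $(2k+1+r)n$ bits. Validation takes $k+r$ non-adaptive queries, and an honest run takes $t+r+2k\le q$ queries.

An accepted record with different labels either changes $y_1$ or exhibits a collision of $H$. The total probability is at most $2^{\lambda+3-n}+2^{2\lambda+2-n}\le2^{-\lambda}$. ∎

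## VI. Conclusion

We bounded the cost of recording a propagation path when the only tool is a random oracle and messages move only forward. In the parameter range of Theorem 7, deterministic validation costs $\Theta(k\lambda/\log q)$ calls. Storage costs $\Theta(k\lambda^2/\log q)$ bits among schemes with feedback $O(\ell)$, not counting the client's key. One signature per hop is optimal in both senses, and the recognition phase of [3] improves both costs by a factor $\Omega(\min\{k,\lambda/\log q\})$.

**Future work and open questions.** We have not removed the term $b$ from the storage bound. A scheme with a short record and much larger feedback is not excluded, although it would still need $\Omega(k\lambda/\log q)$ validation calls. The obstacle lies in Lemma 5, which uses that $\Lambda(Z_i)$ is computed without oracle access. Randomized validators and quantum queries are also not treated here.
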